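\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\uh}{\underline h}
\newcommand{\un}{\underline n}

\title{A proof of repetitive spiking in the Hodgkin-Huxley equations with signal $10$, and long-lived oscillations in circuits under weak noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that the four-dimensional Hodgkin-Huxley equations, with Izhikevich's constants and constant signal $10$, have a periodic orbit made of large spikes, and an open set of initial conditions from which the neuron spikes forever. No small parameter is introduced and no trajectory is integrated numerically. When the neuron is driven by increments of an Ornstein-Uhlenbeck process with volatility $\sigma$ and back-driving force $\tau$, and starts near this orbit, spiking breaks down before time $T$ with probability at most $2(1+\tau T)e^{-\kappa\tau/\sigma^2}$. A bound of the same form holds for a single rotating wave in H\"opfner's circuits, at every fixed synaptic decay rate, if the transmission function is steep with a low threshold and the rest state under the lower signal is globally stable. We prove this last property for strongly negative signals. For the lower signal $4$ it remains an assumption.
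\end{abstract}

\section{Introduction}

Under a sufficiently strong constant current the neuron of Hodgkin and Huxley \cite{HH} fires a periodic train of spikes. This has been known from computation for decades, see Cole, Antosiewicz and Rabinowitz \cite{CAR} and Rinzel and Miller \cite{RM}. The proofs we know of concern other regimes. Troy \cite{Tr} obtains orbits of small amplitude near Hopf points, under assumptions on the coefficients. Hastings \cite{Ha} and Carpenter \cite{Ca}, for travelling waves, and Rubin and Wechselberger \cite{RW}, for the space-clamped equations, introduce a small ratio of time scales and work near a singular limit. The unmodified equations have no such parameter, and the numerical study of Guckenheimer and Oliva \cite{GO} indicates that they can be chaotic. We know of no earlier proof, with or without a computer, that they have a periodic train of large spikes.

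The stochastic theory inherits this gap. H\"opfner, L\"ocherbach and Thieullen \cite{HLT} prove positive Harris recurrence and the occurrence of infinitely many spikes under Ornstein-Uhlenbeck input. Their spikes come from the support of the noise, so the argument gives no information as the noise becomes weak. H\"opfner \cite{Ho} builds circuits in which neurons alternate between regular spiking under signal $10$ and quiet behaviour under signal $4$. In simulations he finds a rotating pattern of activity whenever the back-driving force is strong relative to the volatility, and he asks for a proof that it persists. Ditlevsen and L\"ocherbach \cite{DL} and Cerf, Dai Pra, Formentin and Tovazzi \cite{CDFT} prove oscillation for Hawkes processes and for spins, where the behaviour of one unit is given by the model. For a Hodgkin-Huxley neuron it has to be established first.

We establish it for signal $10$ and the constants of \cite{Iz,Ho}. Theorem~\ref{th:det} gives a periodic orbit and a trapping region in which every turn takes the potential above $60$ and below $-4$. The topological part is the classical use of Brouwer's theorem on a cross-section, as in Hastings, Tyson and Webster \cite{HTW}. The work lies in finding a section that is mapped into itself. We bound the \emph{velocities} $\dot V$ and $\dot m/m$ from below as functions of $V$. These one-sided bounds reproduce themselves during the slow approach to threshold, and they allow $n$ to be eliminated through the current balance. After the spike we use a rigorous form of FitzHugh's observation \cite{Fi} that $n+h$ varies little. The proof reduces to four tables of elementary inequalities, which can be checked with a pocket calculator.

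The stochastic results then follow from a feature of the noise in \cite{Ho}. Its accumulated effect is a stationary process, so it acts as a uniformly small perturbation for as long as that process stays small.

Section~\ref{s:det} states the deterministic results. Section~\ref{s:sto} treats one stochastic neuron. Section~\ref{s:circ} treats circuits and lists what remains open. The estimates are in the appendix, Section~\ref{s:app}.

\section{The deterministic neuron with constant signal}\label{s:det}

On $\mathbb R\times[0,1]^3$ consider
\begin{equation}\label{hh}
\dot V=a-F(V,n,m,h),\qquad \dot j=\alpha_j(V)(1-j)-\beta_j(V)j,\quad j\in\{n,m,h\},
\end{equation}
where $F=36n^4(V+12)+120m^3h(V-120)+0.3(V-10.6)$ and, with $E(x)=x/(e^x-1)$,
\begin{align*}
\alpha_n&=0.1E(1-0.1V),&\alpha_m&=E(2.5-0.1V),&\alpha_h&=0.07e^{-V/20},\\
\beta_n&=0.125e^{-V/80},&\beta_m&=4e^{-V/18},&\beta_h&=1/(1+e^{3-0.1V}).
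\end{align*}
These are the constants of \cite{Iz,Ho}; the sodium reversal potential is $120$, where \cite{HH} has $115$. Put $\lambda_j=\alpha_j+\beta_j$, $j_\infty=\alpha_j/\lambda_j$ and $e(v)=(v,n_\infty(v),m_\infty(v),h_\infty(v))$. As in \cite{HLT,Ho}, a spike is an upcrossing of $m$ over $h$.

For $a=10$ let $\Sigma$ be the set of states with
\[
V=4,\quad \dot V\ge1.5,\quad \frac{\dot m}m\ge0.167,\quad m\ge\frac{m_\infty(4)}2,\quad n\le0.413,\quad h\ge\max\{0.386,(1-n)^2\}.
\]
Let $\Sigma^\circ$ be the subset where all these inequalities are strict.

\begin{proposition}\label{pr:main}
Let $a=10$.
\begin{enumerate}[a)]
\item Along a solution starting in $\Sigma$, the potential rises above $60$ and then falls below $-4$, and the solution returns to $\Sigma^\circ$. During this \emph{turn} it meets $\{V=4\}$ once more, transversally. The function $m-h$ has exactly two zeros during the turn, both simple.
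\item A solution starting at $e(v)$ with $v\le3$ reaches $\Sigma^\circ$, with $\dot V>0$ and $m<h$ on the way.
\end{enumerate}
\end{proposition}

The proof occupies Section~\ref{s:app}.

\begin{theorem}\label{th:det}
For $a=10$ the system \eqref{hh} has a periodic orbit $\Gamma$ with $\max V>60$, $\min V<-4$ and exactly one spike per period. All solutions starting in some neighbourhood of $\Gamma$ make infinitely many turns of bounded duration, with one spike in each. The same holds after any sufficiently small change of $a$ and of the constants.
\end{theorem}

\begin{proof}
By transversality, the return time and the return map $\Sigma\to\Sigma^\circ$ are continuous. On $\Sigma$ the variable $m$ ranges over a compact interval. For fixed $m$ the condition $\dot V\ge1.5$ bounds $n^4$ by an affine function of $h$. So the fibres in the $(n,h)$-plane are compact and convex. They depend continuously on $m$ and share the interior point $(0.3,0.9)$. Hence $\Sigma$ is homeomorphic to a closed ball, and Brouwer's theorem gives a fixed point, which lies in $\Sigma^\circ$.

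The set of states whose solution reaches $\Sigma^\circ$ at a positive time is open and contains $\Gamma$. The image of $\Sigma$ is a compact subset of $\Sigma^\circ$, so the argument survives small changes of the vector field.
\end{proof}

For the lower signal in a circuit we shall need the following property.
\begin{itemize}
\item[(Q)] $\vartheta_1\le4$, and \eqref{hh} with $a=\vartheta_1$ has a globally asymptotically stable equilibrium.
\end{itemize}
The simulations reported in \cite[Section 2]{Ho} support (Q) for $0<\vartheta_1\le4$.

\begin{lemma}\label{le:Q}
Property {\rm(Q)} holds for all sufficiently negative $\vartheta_1$. Under {\rm(Q)} the equilibrium is $e(v_1)$ with $v_1<3$.
\end{lemma}

\begin{proof}
We have $F(e(3))=4.36\ldots$ and $F(e(v))\to-\infty$ as $v\to-\infty$, which gives the second assertion. For the first, put $k=|\vartheta_1|/200$. For large $k$ the convex set
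\[
-4|\vartheta_1|\le V\le-k,\qquad m\le2m_\infty(-k),\qquad n\le2n_\infty(-k)
\]
is forward invariant and absorbs every solution. On this set the first row of the Jacobian has diagonal entry at most $-0.3$, and its other entries are exponentially small in $k$. The row of a gate $j$ has diagonal entry $-\lambda_j$ and one further entry, of modulus at most $\lambda_j/10$. So the flow is a strict contraction there in the maximum norm.
\end{proof}

\section{Persistent spiking of stochastic neurons}\label{s:sto}

Let $X$ be a stationary solution of $dX_t=-\tau X_tdt+\sigma dW_t$. The stochastic neuron with input $A_t$ is obtained by replacing the first equation of \eqref{hh} with
\begin{equation}\label{shh}
dV_t=A_t\,dt+dX_t-F(V_t,n_t,m_t,h_t)\,dt .
\end{equation}
Spikes are counted as in \cite{Ho}. After a spike one waits for a fixed time $\delta_0\in(0,1]$, then until $m<h$, and then for the next upcrossing.

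Call an absolutely continuous path an \emph{$\varepsilon$-solution for signal $a$} if its velocity differs from the vector field \eqref{hh} by at most $\varepsilon$. Put $Z=V-X$. As long as $|X|\le1$ and $A$ stays in a given bounded interval, $(Z,n,m,h)$ stays in a fixed compact box. In particular,
\begin{equation}\label{pathwise}
|X|\le\eta\ \text{ and }\ |A-a|\le\eta\quad\Longrightarrow\quad (Z,n,m,h)\text{ is an $O(\eta)$-solution for signal }a,
\end{equation}
with a constant that does not depend on $(\tau,\sigma)$.

We can write $X_t=\sigma(2\tau)^{-1/2}e^{-\tau t}\widetilde W(e^{2\tau t})$ with a Brownian motion $\widetilde W$. The reflection principle on $[0,1/\tau]$ and stationarity then give
\begin{equation}\label{ou}
\mathbb P\Big(\sup_{t\le T}|X_t|>\eta\Big)\le2(1+\tau T)\exp\Big(-\frac{\eta^2}{e^2}\,\frac{\tau}{\sigma^2}\Big).
\end{equation}

\begin{lemma}\label{le:eps}
Let $\mathcal C$ be either $\Gamma$ or a point $e(v)$ with $v\le3$. There are $\varepsilon>0$ and $\Delta<\infty$ with the following property. Every $\varepsilon$-solution for signal $10$ that starts within $\varepsilon$ of $\mathcal C$ reaches $\Sigma$ and then keeps making turns. Each turn has one spike and passes the levels $60+\varepsilon$ and $-4-\varepsilon$. Every time interval of length $\Delta$ contains a complete turn.
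\end{lemma}

\begin{proof}
Exact solutions carry $\mathcal C\cup\Sigma$ into a compact subset of $\Sigma^\circ$, transversally and in bounded time. By Gronwall's lemma, $\varepsilon$-solutions therefore arrive in $\Sigma$, and the argument can be repeated from there. The other properties of a turn are strict inequalities and simple zeros, so they persist uniformly on the compact set $\Sigma$. The waiting time $\delta_0$ suppresses no spike, because a turn spends more than one unit of time below $-4$ (Section~\ref{ss:rec}).
\end{proof}

\begin{theorem}\label{th:sto}
Let $A\equiv10$. There are a neighbourhood $\mathcal U$ of $\Gamma$ and constants $\kappa,\Delta>0$ such that the following holds for all $\tau,\sigma,T>0$ and all $(V_0,n_0,m_0,h_0)\in\mathcal U$. With probability at least
\[
1-2(1+\tau T)e^{-\kappa\tau/\sigma^2},
\]
every subinterval of $[0,T]$ of length $\Delta$ contains a spike, a time with $V>60$ and a time with $V<-4$.
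\end{theorem}

\begin{proof}
Combine Lemma~\ref{le:eps} with \eqref{pathwise} and \eqref{ou}.
\end{proof}

\section{Persistent oscillation in circuits}\label{s:circ}

We recall the construction of \cite{Ho}. Arrange $N=ML$ neurons \eqref{shh}, with independent noises, along a ring in $M$ blocks of length $L$, where $M\ge3$ is odd. The output $U^{(i)}$ of neuron $i$ jumps by $1$ at each of its spikes and decays at rate $c_1$ in between. Given a transmission function $\Psi:\mathbb R\to[0,1]$, the inputs are
\[
A^{(i)}_t=\begin{cases}10-(10-\vartheta_1)\Psi(U^{(i-1)}_{t-})&\text{if $i$ is the first neuron of a block,}\\ \vartheta_1+(10-\vartheta_1)\Psi(U^{(i-1)}_{t-})&\text{otherwise.}\end{cases}
\]
We say that $\Psi$ has \emph{threshold $\theta$ and tolerance $\eta$} if $\Psi\le\eta$ on $(-\infty,\theta-\eta]$ and $\Psi\ge1-\eta$ on $[\theta+\eta,\infty)$. Smooth and strictly increasing functions are allowed. A neuron is \emph{on} when its output is at least $\theta+\eta$, and \emph{off} when it is at most $\theta-\eta$.

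\begin{theorem}\label{th:circ}
Assume {\rm(Q)}. There is $\Delta_0<\infty$ such that for every $c_1>0$ and every $\theta\in(0,e^{-c_1\Delta_0})$ there are $\eta,\kappa>0$ and $0<t_0<t_1<\infty$, not depending on $M,L,\tau,\sigma$, with the following property.

Let $\Psi$ have threshold $\theta$ and tolerance $\eta$. Start all neurons at $e(v_1)$, with output $1$ in the even-numbered blocks and $0$ in the others. Then with probability at least
\[
1-2N(1+\tau T)e^{-\kappa\tau/\sigma^2}
\]
the neurons switch between on and off, up to time $T$, exactly in the cyclic order $1,2,\dots,N,1,2,\dots$, with delays in $[t_0,t_1]$. In particular every neuron alternates between spiking and silence, with cycle lengths in $[2Nt_0,2Nt_1]$.
\end{theorem}

\begin{proof}
1) Take $\varepsilon,\Delta$ from Lemma~\ref{le:eps} for $\mathcal C=\{e(v_1)\}$. Decrease $\varepsilon$ so that $m<h$ within $2\varepsilon$ of $e(v_1)$. Say that a neuron \emph{rests} when $(Z,n,m,h)$ is within $\varepsilon/2$ of $e(v_1)$.

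By (Q) there is $T_0\ge1$ such that, under signal $\vartheta_1$, all solutions from the compact box are within $\varepsilon/4$ of $e(v_1)$ at time $T_0$. Compare a perturbed solution at time $t$ with the exact solution started from its position at time $t-T_0$. For small $\eta$, every $O(\eta)$-solution for signal $\vartheta_1$ therefore rests at all times $t\ge T_0$. It rests at all times if it starts within $O(\eta)$ of $e(v_1)$.

Put $\Delta_0=\Delta+T_0+1$ and take $\eta$ so small that $\theta+\eta<e^{-c_1\Delta_0}$. By \eqref{ou} it suffices to argue pathwise, while all $|X^{(i)}|\le\eta$. Call an input \emph{high} or \emph{low} if the predecessor is on or off in the way that puts the input within $O(\eta)$ of $10$ or of $\vartheta_1$, respectively. A decaying output crosses $[\theta-\eta,\theta+\eta]$ in time $O(\eta)$.

2) Suppose a neuron is off and rests, and its input changes from low to high in time $O(\eta)$. After the change it is within $\varepsilon$ of $e(v_1)$. By Lemma~\ref{le:eps} it spikes within time $\Delta$, and the delay is bounded below since $m<h$ near $e(v_1)$. This spike switches it on. While the input stays high, the gaps between spikes are at most $\Delta$. So the output stays above $e^{-c_1\Delta}$ and the neuron stays on.

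3) Suppose the input of such a neuron changes from high to low in time $O(\eta)\le1$. The neuron stays on for the next $T_0+1$ units of time, and by then it rests. It does not spike again while the input stays low, so its output decays monotonically through the threshold. Outputs are bounded because spikes are at least $\delta_0$ apart. Hence the neuron is off after a bounded delay.

4) Call a neuron \emph{matched} if it is on with high input or off with low input. Since $M$ is odd, neuron $1$ is initially the only unmatched one. By steps 1)--3), matched neurons do not switch, and an unmatched neuron switches exactly once, after a delay in some fixed interval $[t_0,t_1]$. Its successor is then the only unmatched neuron. Induction completes the proof.
\end{proof}

\begin{remark}
Theorem~\ref{th:circ} covers the upper signal $10$ and the decay rate $c_1=0.02$ of \cite{Ho}, as well as arbitrarily fast synapses. It does not cover the simulations of \cite{Ho} themselves. There $\vartheta_1=4$, for which (Q) is only known numerically, the threshold exceeds $1$, and the noise is moderate. We do not prove that the rhythm re-establishes itself after a breakdown. Nor do we prove that $\Gamma$ is unique or stable, or that almost all solutions reach $\Sigma$. So the conjecture of \cite{Ho} on the concentration of stationary interspike times is not settled here.
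\end{remark}

\section{Appendix: proof of Proposition~\ref{pr:main}}\label{s:app}

\subsection{Tools}

Let $a=10$. The strip $-12\le V\le120$ is forward invariant. Put
\begin{gather*}
\zeta=V+12,\quad \xi=120-V,\quad I=36n^4\zeta,\quad J=120m^3h\xi,\quad D=13.18-0.3V,\\
p=\dot V=D+J-I,\qquad u=\dot m/m=\alpha_m/m-\lambda_m,\\
\ell=\alpha_m'/\alpha_m,\qquad q=\beta_m(\ell+\tfrac1{18}),\qquad b=4\beta_n-3.7\alpha_n .
\end{gather*}
At fixed values of the gates, $\dot m$ and $\dot n$ increase with $V$ and $\dot h$ decreases. We use this throughout. The functions $\alpha_m$ and $\alpha_n$ are convex and log-concave. Differentiation gives
\begin{align}
\dot p&=J\big(3u+\dot h/h-p/\xi\big)-I\big(4\dot n/n+p/\zeta\big)-0.3p,\label{pdot}\\
\dot u&=p(q+\ell u)-u(u+\lambda_m).\label{udot}
\end{align}
Since $36(4n^3-7.7n^4)\le2.13$, we have
\begin{equation}\label{tangent}
4I\dot n/n\le2.13\alpha_n\zeta-bI .
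\end{equation}
Substituting $I=J+D-p$ now eliminates $n$:
\begin{equation}\label{key}
\begin{aligned}
\dot p&\ge J\big(3u+\dot h/h+b-p/\zeta-p/\xi\big)-C(V,p),\\
C(V,p)&=2.13\alpha_n\zeta-b(D-p)+p(16.78-p)/\zeta .
\end{aligned}
\end{equation}
We need three further facts.

\smallskip\noindent
(F1) \emph{The inequality $m>m_\infty(V)/2$ persists while $-12\le V\le13$.} At equality, the time derivative of $\log(m/m_\infty)$ is $\lambda_m-pq/\lambda_m$. This is positive because $p\le D+15m_\infty^3\xi<25<\lambda_m^2/q$.

\smallskip\noindent
(F2) Put $Y=h/(1-n)^2$ and $x=n/(1-n)$. Whenever $Y\le1$,
\[
\dot Y/Y\ge\psi(V,x):=2\alpha_n-\beta_h-2(\beta_n-\alpha_h)x+\alpha_hx^2 .
\]
On $[-16,4]$ we have $(\beta_n-\alpha_h)^2<0.0038$ and $\alpha_h(2\alpha_n-\beta_h)>0.004$. Below $-16$ all coefficients of $\psi$ are positive. Hence $\psi>0$ for $V\le4$, and \emph{$Y>1$ persists while $V\le4$.}

\smallskip\noindent
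(F3) Suppose $V$ enters an interval of length $d$ with speed at least $w_-$. Suppose the speed grows at rate at least $c>0$ whenever it lies between $\min(w_-,w)$ and $w$. If $w^2\le w_-^2+2cd$, then $V$ crosses the interval monotonically and leaves it with speed at least $w$. The crossing takes time at most
\begin{equation}\label{time}
2d/\big(w+\min(w_-,w)\big).
\end{equation}
This follows from $d(p^2)/dV=2\dot p$. The bound on the rate is needed only up to the time \eqref{time}, so it may use bounds on the gates that hold up to that time.

\subsection{The approach to threshold}

Let $w,\gamma,\uh,\bar n$ be the piecewise affine functions of $V$ given by Table~\ref{t:A}. A \emph{cell} is the interval between two consecutive nodes, and $d\in\{1,2\}$ is its length. Put
\begin{gather*}
\bar m=\frac{\alpha_m}{\lambda_m+\gamma},\qquad J_*=120\uh\,\xi\bar m^3,\qquad B=3\gamma+\frac{\alpha_h}{\uh}-\lambda_h+b-\frac w\zeta-\frac w\xi,\\
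P=J_*B,\qquad C=C(V,w).
\end{gather*}
Note that $u\ge\gamma$ is equivalent to $m\le\bar m$.

\begin{table}[ht]\centering\small
\begin{tabular}{r|llll|rr|ll}
$V$&$w$&$\gamma$&$\uh$&$\bar n$&$P$&$C$&\eqref{c1}&\eqref{c2}\\\hline
$-2$&1.48&0&.318&&.0972&$-$.5857&.42&.61\\
$-1$&1.64&.138&.318&&.2929&$-$.0468&.025&.009\\
0&1.69&.178&.318&&.4599&.3419&.019&.005\\
1&1.68&.187&.353&&.6984&.6836&.015&.003\\
2&1.63&.184&.366&.413&.9676&1.0153&.018&.002\\
3&1.565&.176&.376&.413&1.2975&1.3708&.011&.003\\
4&1.5&.167&.383&.413&1.7009&1.7652&.006&.002\\
5&1.44&.158&.386&.413&2.1789&2.2007&.006&.002\\
6&1.405&.149&.3858&.413&2.7201&2.6928&.011&.004\\
7&1.4&.145&.3823&.4152&3.3871&3.2402&.010&.002\\
8&1.475&.144&.3757&.4194&4.1506&3.8772&.010&.007\\
9&1.625&.151&.3668&.4251&5.1799&4.5846&.018&.001\\
10&1.94&.168&.3564&.4317&6.627&5.408&.035&.001\\
11&2.5&.195&.3458&.4383&8.629&6.354&.020&.002\\
12&3.34&.237&.3362&.4443&11.673&7.373&.046&.005\\
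13&4.55&.289&.3279&.4495&15.695&8.405&.10&.003\\
14&6.07&.353&.3209&.4539&21.160&9.305&.14&.007\\
15&7.94&.422&.3149&.4576&27.689&9.949&.18&.008\\
16&10.1&.496&.3097&.4608&35.44&10.20&.49&.007\\
18&14.7&.642&.2993&.4673&54.09&9.35&.63&.004\\
20&20.4&.787&.2908&.4726&75.17&5.88&.67&.011\\
22&26.9&.928&.2835&.4771&97.83&$-$.76&.68&.019\\
24&34&1.063&.2771&.4811&121.03&$-$10.90&1.9&.022\\
26&41.5&1.19&.2713&.4847&143.61&$-$24.51&1.6&.029\\
28&49.4&1.308&.266&.4881&163.78&$-$41.79&2.8&.049\\
30&57.5&1.417&.261&.4912&180.67&$-$62.36&7.5&.054
\end{tabular}
\caption{The entries for $w,\gamma,\uh,\bar n$ are exact, and the others are rounded. The last two columns bound from below, to the accuracy shown, the excess in \eqref{c1} and \eqref{c2} for both cells adjacent to the node.}\label{t:A}
\end{table}

\begin{lemma}\label{le:cell}
On every cell,
\[
P>C+ww'\qquad\text{and}\qquad G:=w(q+\ell\gamma-\gamma')-\gamma(\gamma+\lambda_m)>0 .
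\]
\end{lemma}

\begin{proof}
Let $\Lambda$ be the logarithm of the ratio of the two end values of $P$, and let $\chi=1-(\Lambda^2+0.02d^2)/8$. Table~\ref{t:A} records that at both ends of each cell
\begin{align}
\chi P&>C+ww'+d^2(w')^+/24,\label{c1}\\
G&>d^2\big(0.003\,wq+0.1(\gamma')^+\big).\label{c2}
\end{align}
We show that these allowances cover the interior of the cell.

1) Let $w_0=w-w'\zeta$, which is constant on the cell. The function $b-\lambda_h-w/\xi$ is concave. With the slopes of the table we obtain
\[
B''\le\Big(\frac{\alpha_h}{\uh}\Big)''-\frac{2w_0}{\zeta^3}\le\frac B{100},\qquad
C''\ge-0.08(w')^++\frac{2w_0(16.78-w_0)}{\zeta^3}\ge-\frac{(w')^+}3 .
\]
The factors $\uh,\xi,\alpha_m$ are log-concave, $\lambda_m$ is convex, and $|\lambda_m'+\gamma'|\le(\lambda_m+\gamma)/18$. Hence $(\log P)''\le3/324+1/100<0.02$.

By Hoeffding's lemma \cite{Hoe}, the geometric interpolation of two positive numbers with ratio $e^\Lambda$ is at least $e^{-\Lambda^2/8}$ times their affine interpolation. So $P$ is at least $\chi$ times its chord. The function $C$ exceeds its chord by at most $d^2(w')^+/24$, and $ww'$ is affine. This proves the first inequality.

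2) We have
\[
G''=w(q''+\ell''\gamma+2\ell'\gamma')+2w'(q'+\ell'\gamma+\ell\gamma')-2\gamma'(\gamma'+\lambda_m')-\gamma\lambda_m''.
\]
On $[-2,30]$ one has
\[
-\tfrac1{1200}\le\ell'\le0,\quad |\ell''|\le2\cdot10^{-5},\quad -\tfrac q{15}\le q'\le-\tfrac q{18},\quad q''\le\tfrac q{240},\quad \lambda_m'\ge-\tfrac14 .
\]
The table has $w\ge1.4$, $w'\ge-0.065$, $\gamma'\ge-0.009$ and $\ell\gamma'\le q/18$, and $\lambda_m'<0$ wherever $\gamma'<0$. Hence $G''\le wq/80+(\gamma')^+/2$. Since $wq$ varies by a factor less than $1.9$ on a cell, \eqref{c2} gives $G>0$.
\end{proof}

\begin{lemma}\label{le:ramp}
For $-2\le V\le30$ the pair of inequalities $p\ge w(V)$, $u\ge\gamma(V)$ persists, and becomes strict, as long as $h\ge\uh(V)$, $m\ge m_\infty/2$ for $V\le13$, and $m\ge0.105$ for $V\ge13$.
\end{lemma}

\begin{proof}
If $u=\gamma$ and $p\ge w$, then \eqref{udot} and $G>0$ give $\dot u>\gamma'p$. Now let $p=w$ and $u\ge\gamma$. We have to show $\dot p>ww'$.

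At fixed $J$, the bracket in \eqref{key} decreases when $m$ is raised and $h$ is lowered accordingly, because $\alpha_m/m>\alpha_h/h$. If $J\ge J_*$, we can raise $m$ to $\bar m$. The first term of \eqref{key} is then at least $P$, since $B-\alpha_h/\uh>0$. If $J\le J_*$, we can lower $h$ to $\uh$. The first term is then at least
\[
Q(J)=J\Big(3\alpha_m(120\uh\,\xi/J)^{1/3}-3\lambda_m+B-3\gamma\Big).
\]
The function $Q$ is concave and $Q(J_*)=P$. By Lemma~\ref{le:cell} it remains to check $Q(J_-)>C+ww'$ for some lower bound $J_-$ of $J$.

For $V\le13$ take $J_-=15\uh\,\xi m_\infty^3$. Then $Q(J_-)\ge P$, because $(3\lambda_m+B-3\gamma)/8>0.88>B$.

For $13\le V\le18$ take $J_-=120\uh\,\xi(0.105)^3$. For $V\ge18$ take $J_-=w-D$, which is a lower bound because $I\ge0$. On each unit interval freeze all factors at their unfavourable end. The resulting lower bound for $Q(J_-)$ exceeds the maximum of $C+ww'$ by at least $3$. The closest cases are $[16,17]$, $[17,18]$ and $[18,19]$, with values $43.7$, $47.0$, $62.6$ against $38.6$, $43.2$, $58.0$.
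\end{proof}

Now start in $\Sigma$. Up to $V=5$ we keep $h\ge0.386$, since $h_\infty(5)>0.41$. Up to $V=6$ we keep $n\le0.413$, since $n_\infty(6)<0.413$. On each cell $[v,v']$ with $v\ge5$ put $T=d/\min w$. The table satisfies
\begin{equation}\label{gates}
\begin{aligned}
\uh(v')&\le\uh(v)-T\big(\lambda_h(v')\uh(v)-\alpha_h(v')\big)^+,\\
\bar n(v')&\ge\bar n(v)+T\big(\alpha_n(v')-\lambda_n(v')\bar n(v)\big)^+ .
\end{aligned}
\end{equation}
So $h\ge\uh$ and $n\le\bar n$ persist as long as $p\ge w$. The lower bounds on $m$ follow from (F1), from $m_\infty(13)>0.21$ and from $u\ge0$. By Lemma~\ref{le:ramp} the solution reaches $V=30$ with $p\ge57.5$, $h\ge0.261$ and $n\le0.4912$.

\subsection{The upstroke and the plateau}

\paragraph{1) From $30$ to $60$.} We apply (F3) on the intervals $[v,v']=[v'-5,v']$, with the data of Table~\ref{t:B}. The number $T$ bounds \eqref{time}, and $\bar n,\uh$ satisfy \eqref{gates}. By \eqref{pdot} and \eqref{tangent}, for $\min(w_-,w)\le p\le w$,
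\begin{align*}
\dot p\ge{}&J\Big(3\alpha_m(v)\big(120\uh\,\xi(v')/J\big)^{1/3}-3\lambda_m(v)-\beta_h(v')-\frac w{\xi(v')}\Big)\\
&-I\Big(\frac w{\zeta(v)}-b(v')\Big)-2.13\alpha_n(v')\zeta(v')-0.3w .
\end{align*}
The right side is concave on the parallelogram
\[
0\le I\le36\bar n^4\zeta(v'),\qquad \min(w_-,w)-D(v)\le J-I\le w-D(v').
\]
Its smallest corner value occurs where $I$ and $J$ are largest, and is at least $c$. So $V$ reaches $60$ with $p\ge95$ and $n\le0.55$.

\begin{table}[ht]\centering\small
\begin{tabular}{c|cccccc}
$v'$&35&40&45&50&55&60\\\hline
$w$&62&72&83&92&97&95\\
$T$&.084&.075&.065&.058&.053&.053\\
$\bar n$&.5&.509&.519&.529&.539&.55\\
$\uh$&.248&.234&.221&.209&.198&.188\\
$c$&61&152&195&186&120&8
\end{tabular}
\caption{The upstroke.}\label{t:B}
\end{table}

\paragraph{2) The quantity $Y$.} In the range that occurs, $\psi$ decreases with $x$, and for $V\le30$ also with $V$. Using $x\le\bar n/(1-\bar n)$ we find $\psi>0$ on $[4,10]$. On $[10,16]$, $[16,22]$, $[22,30]$ and $[30,60]$ we find
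\[
\psi\ge-0.031,\quad-0.08,\quad-0.16,\quad-0.29 .
\]
These ranges are crossed in times at most $1.73$, $0.44$, $0.23$ and $0.39$. Hence $Y\ge e^{-0.24}>0.78$ when $V=60$. The minimum of $(1-n)^2/(0.895-n)^{1.7}$ is $1.184\ldots$, attained at $n=0.3$. Therefore
\begin{equation}\label{hplat}
h\ge0.92\,(0.895-n)^{1.7}.
\end{equation}
This persists while $V\ge60$ and $n\le0.62$, because there $n_\infty>0.895$ and $\beta_h<1.7\lambda_n$. In particular $h\ge0.1024$ during that time.

\paragraph{3) The potential stays above $60$ until $n=0.62$.} Put $\tilde J=7200m^3h$, $\tilde I=2592n^4$ and $\tilde p=\tilde J-\tilde I-4.82$. Then $p=\tilde p$ whenever $V=60$, so it suffices to show that $\tilde p$ stays positive.

At a first zero write $\tilde J=2592r^4$, so that $n\le r\le0.622$. Then $m^3=0.36r^4/h$ gives $m\le1.3r$. The function $n^3(\alpha_n-\lambda_nn)$ increases on $[0,0.67]$. For $V\ge60$ we have $\alpha_m\ge7.1\alpha_n$, $\alpha_n\ge0.503$ and $3\beta_m+\beta_h-4\beta_n\le1.2$. Hence
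\begin{align*}
\dot{\tilde p}/\tilde J&\ge3\alpha_m\Big(\frac1m-1\Big)-3\beta_m-\beta_h-4\alpha_n\Big(\frac1r-1\Big)+4\beta_n\\
&\ge\alpha_n\Big(\frac{12.38}r-17.3\Big)-1.2>0,
\end{align*}
a contradiction.

When $V$ reached $60$ we had $J\ge99$, so $m\ge0.239$. While $V\ge60$ and $m<0.96$, the quotient $(0.96-m)/(1-n)^{7.1}$ decreases. So at the time when $n=0.62$ we have $m\ge0.74$, and $n+h\ge0.72$ by \eqref{hplat}.

\paragraph{4) From then on $h\ge0.019$.} While $n\ge0.62$, the inequality $h\ge0.019+(V-35)^+/2000$ persists. Indeed, at equality with $V=35+z\ge35$ we have
\[
p\le-53-2.7z<-38-z\le2000\,\dot h .
\]
For $V\le35$ we use $h_\infty(35)>0.019$, whatever the value of $n$. Step 5 and the following subsections show that $n\ge0.62$ until $V$ falls to $26$, and that $V\le26$ for the rest of the turn.

\paragraph{5) The descent to $26$.} Suppose $V>26$ forever. Then $\limsup h<0.0454$ and $\liminf n>0.6894$. The equation for $V$, with $m\le1$, gives $\limsup V<41.1$. Hence $\limsup m<0.832$, and the same equation gives $\limsup V<25.4$. So $V$ does fall to $26$.

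Put $s=n+h$. At $(n,h)=(0.62,0.1)$ we have $\dot s>0.002$ for $V=35$, and $\dot s$ increases with $V$ from there. At $(0.72,0)$ we have $\dot s>0$ for all $V\ge26$. Since $\dot s$ is affine in $(n,h)$, the bounds $n\ge0.62$ and $s\ge0.72$ persist until $V=35$. So does $m\ge0.734$.

At that moment $p\le0$ gives $J\le I$, hence $\rho:=h/n^4\le0.42$. Together with $s\ge0.72$ this forces $n\ge0.645$. The three bounds
\begin{equation}\label{at26}
n\ge0.645,\qquad s\ge0.72,\qquad\rho\le0.42
\end{equation}
persist while $V\ge26$. For the first, $n_\infty(26)>0.68$. For the second, at $(0.645,0.075)$ we have $\dot s>0.0004$ for $V=26$, and $\dot s$ increases with $V$ from there. For the third, on $\rho=0.42$ the rate $\dot\rho/\rho$ is largest at $V=26$ and is convex in $1/n$. Its values at $n=0.645$ and $n=1$ are below $-0.23$ and $-0.013$.

\subsection{The fall}

From the first time at which $V=26$ we apply (F3) downwards, starting with $w_-=0$ and \eqref{at26}. In Table~\ref{t:D}, $v$ is the lower end of the current interval and $v'$ is its upper end. The number $T$ bounds \eqref{time}. The bounds $n\ge\un$ and $\rho\le\bar\rho$ hold for time $T$, because with all rates evaluated at $v$
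\[
\un\le\un_--T(\lambda_n\un_--\alpha_n)^+,\qquad \bar\rho\ge\bar\rho_-+T\big(\alpha_h/\un^4+\bar\rho\,(4\beta_n-\lambda_h)^+\big).
\]
Here the subscript $-$ refers to the preceding column.

\begin{table}[ht]\centering\small
\begin{tabular}{c|ccccccccc}
$v$&25&23&21&18&14&9&4&0&$-4$\\\hline
$w$&10&12&15&17&19&21&20&16&7\\
$T$&.2&.19&.15&.19&.23&.25&.25&.25&.58\\
$\un$&.645&.645&.644&.641&.635&.625&.613&.599&.564\\
$\bar\rho$&.444&.471&.498&.545&.626&.755&.94&1.19&2.21\\
$-S$&1.083&1.031&1.275&1.427&1.822&2.584&3.477&5.005&6.065\\
$c$&60&20&28&16&22&26&16&21&3
\end{tabular}
\caption{The fall. The last two rows are rounded down.}\label{t:D}
\end{table}

Let $-w\le p\le0$, and put
\[
I_0=36\un^4\zeta(v),\qquad y=1-\frac{D(v)+w}{I_0},\qquad R=\frac{0.3\,y\,\zeta(v)}{\xi(v)} .
\]
Then $I\ge I_0$ and $J\ge yI$, so $m^3\rho\ge R$. It follows that $m^3\ge\max(R/\bar\rho,\ R\un^4/h)$. Therefore $3u+\dot h/h$ is at most
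\[
S=\max_{0.019\le h\le\bar\rho\un^4}\Big\{3\alpha_m(v')\Big(\frac h{R\un^4}\Big)^{1/3}-3\lambda_m(v')+\frac{\alpha_h(v)}h-\lambda_h(v)\Big\}.
\]
The expression is convex in $\log h$, so the maximum is attained at an end point. Now \eqref{pdot} gives
\[
\dot p\le I_0\Big(y\Big(S+\frac w{\xi(v')}\Big)+4\beta_n(v)+\frac w{\zeta(v)}\Big)+0.3w\le-c .
\]
So $V$ falls monotonically to $-4$, where $p\le-7$ and $n\ge0.564$. Since $V$ decreases, the inequality $m\ge m_\infty(V)$, which holds at $V=26$, is kept throughout.

It remains to bound $s$. Where $s\le0.72$, the rate $\dot s$ is at least the smaller of its values at $(\un,0.72-\un)$ and at $(0.701,0.019)$. We evaluate these at the levels of the table and use $\partial_V^2\dot s\le0.0003$ in between. This gives $\dot s\ge-0.0045$ on $[18,26]$, $\dot s\ge-0.0095$ on $[0,18]$ and $\dot s\ge-0.0035$ on $[-4,0]$. The corresponding times are at most $0.73$, $0.98$ and $0.58$. Hence at $V=-4$
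\begin{equation}\label{trough}
n\ge0.564,\qquad n+h\ge0.705 .
\end{equation}

\subsection{Recovery}\label{ss:rec}

\paragraph{1) Below $-4$.} Count time from \eqref{trough}. While $V\le-4$,
\[
m\le0.0327+e^{-5.164t},\qquad n\ge0.15879+0.40521\,e^{-0.17265t}.
\]
Put $\tilde J=14880m^3h$, $\tilde I=288n^4$ and $\tilde p=14.38+\tilde J-\tilde I$, so that $p=\tilde p$ whenever $V=-4$.

Suppose $\tilde p$ first vanishes at a time $t\le0.94$. Then $n\ge0.503$, so $\tilde J\ge4$ and $m\ge0.064$. Since $\alpha_h/h\le0.91\beta_m$, we get $3u+\dot h/h\le-3$. Hence $\dot{\tilde p}\le-3\tilde J+0.582\tilde I<0$, which is impossible. For $0.94\le t\le1.33$ we have $\tilde J<1$ and $\tilde I>15.38$, so $\tilde p<0$ there too.

The potential must return to $-4$, since otherwise $\limsup n<0.26$ and eventually $p>10$. When it returns we have $t\ge1.33$, so $m\le0.0338$ and $u\ge-0.17$. Moreover $p\ge0$ gives $n<0.48$.

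\paragraph{2) From $-4$ to $-2$.} By \eqref{udot}, $\dot u\ge p/2$ whenever $-0.17\le u\le0\le p$. So $u>0$ once $V\ge-3.5$. Let $0\le p\le1.48$. The function $C(\cdot,1.48)$ is convex. It is below $-0.98$ at $-4$ and below $-0.585$ at $-2$, and it dominates $C(\cdot,p)$.

On $[-3.5,-2]$ the bracket in \eqref{key} is positive. On $[-4,-3.5]$ it exceeds $-0.4$, and $J<0.7$. In both cases $\dot p\ge0.58$. Thus $V$ increases and reaches $-2$ with $p>1.48$ and $u>0$. On the way, at $V=-3$, we have $p\ge1.07$ and $J<0.75$, hence $n<0.455$.

\paragraph{3) A barrier for $h$.} Let $\mathcal H(n)$ be the decreasing piecewise affine function through the points of Table~\ref{t:R} and $(0.385,0.394)$, extended by constants. We claim that $h\ge\mathcal H(n)$ from \eqref{trough} until $V=4$. This holds initially. The constant pieces cannot be crossed, since $h_\infty(4)>0.45$.

On a segment with slope $-k$ we need $f:=\dot h+k\dot n>0$. Along the segment $df/dn=k(\lambda_h-\lambda_n)<0$, so it suffices to check the end with the larger $n$. At that end,
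\[
\partial_V^2f=\alpha_h(1-h)/400-\beta_h''h+k\alpha_n''(1-n)-k\beta_nn/6400>0,
\]
as one sees by bounding each term separately on $[-12,0]$ and on $[0,4]$. So $f$ lies above its tangent at $v^*$. By Table~\ref{t:R}, that tangent is positive for $-12\le V\le v_{\max}$.

\begin{table}[ht]\centering\small
\begin{tabular}{c|cccccccc}
$n$&.705&.564&.54&.51&.48&.455&.435&.41\\
$\mathcal H(n)$&0&.141&.1714&.2105&.2512&.2862&.3153&.3533\\\hline
$v_{\max}$&$-4$&$-4$&$-4$&$-4$&$-3$&$-2$&0&4\\
$v^*$&$-4$&$-4$&$-4$&$-4$&$-3$&$-2$&$-1$&$-3.5$\\
$10^5f(v^*)$&637&32&30&24&21&18&24&16\\
$10^5\partial_Vf(v^*)$&$-229$&$-139$&$-124$&$-103$&$-67$&$-33$&0.7&0.1
\end{tabular}
\caption{Recovery. Each column refers to the segment from its point to the next one. The last two rows are rounded.}\label{t:R}
\end{table}

It remains to see that a segment is not met once $V>v_{\max}$. For the first five segments this follows from the bounds $n<0.48$ and $n<0.455$ of steps 1 and 2. For the next two it follows from the bounds on $h$ at the levels $-2$ and $0$ in step 4.

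\paragraph{4) From $-2$ to $4$.} We proceed through the levels $-2,0,1,2,3,4$, to which we attach
\begin{align*}
h^*&=0.318,\ 0.3535,\ 0.366,\ 0.376,\ 0.383,\ 0.386,\\
n^*&=0.4329,\ 0.4096,\ 0.4016,\ 0.3955,\ 0.3915,\ 0.3894 .
\end{align*}
Suppose a level is reached with $p\ge w$, $m\le\bar m$ and $h\ge\mathcal H(n)$. If $h\le h^*$, then
\[
36n^4\zeta\le D-w+120\bar m^3h^*\xi,
\]
which gives $n\le n^*$. Then $h\ge\mathcal H(n^*)>h^*$, a contradiction. So $h>h^*$, and this persists while $V\le4$. In particular $h\ge\uh$ up to the next level. By (F1), Lemma~\ref{le:ramp} and step 3, the next level is reached with the same three properties.

At $V=2$ the same current balance, with $h\le1$, gives $n<0.413$, and this persists. When $n$ passed the value $0.413$ we had $h\ge\mathcal H(0.413)>0.348>0.587^2$. So $Y>1$ from then on, by (F2). All inequalities defining $\Sigma$ are therefore strict when $V=4$.

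\subsection{Counting spikes, and release from rest}

\paragraph{End of the proof of a).} While $V$ rises from $-4$ to $13$ we have $m<0.22<h$. While it rises from $13$ to $60$ we have $\dot m\ge0>\dot h$. At a zero of $m-h$,
\begin{equation}\label{cross}
\dot m-\dot h=(\alpha_m-\alpha_h)(1-m)-(\beta_m-\beta_h)m ,
\end{equation}
which is positive for $V\ge35$. From the downward passage of $35$ until $V=25$ we have $m\ge0.5>0.42\ge h$. So there is exactly one zero up to then, and it is simple.

During the fall put $\delta=m-m_\infty(V)\ge0$. On $[12.5,25]$ we have $|p|\ge10$, $\lambda_m\le2.5$ and $m_\infty'\ge0.018$. Hence $\delta\ge0.072(1-e^{-(25-V)/4})$. This gives $m>0.42\ge h$ for $V\ge20$, and $\delta\ge0.051$ on $[12.5,20]$. The expression \eqref{cross} equals
\[
\lambda_h(m_\infty-h_\infty)-(\lambda_m-\lambda_h)\delta .
\]
On $[12.5,20]$ this is at most $0.084-1.79\cdot0.051<0$. On $[-4,12.5]$ it is negative because $m_\infty<h_\infty$. For $V\le-4$, \eqref{cross} is negative because $m=h\ge0.019$. So there is exactly one further zero, and it is simple.

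\paragraph{Proof of b).} Start at $e(v)$ with $v\le3$. There $\dot Y=0$, so $Y>1$ by (F2), and this persists. While $V\le4$ we have $h\ge0.453>m$. Fact (F1) extends below $-12$, because at equality $p\le17+|\zeta|<\lambda_m^2/q$ there.

While $V\le3$ we have $n\le0.3645$, so $p\ge D-I>2$ and $u\ge0$. For $0.65$ units of time after $V=3$, and while $V\le4$, we have $n\le0.3665$ and $p\ge1.58+J$. So $V$ reaches $4$ within that time. If $u\le0.17$ during this stage, then $m\ge0.0715$ and $J\ge2.3$, and \eqref{udot} gives $du/dV\ge0.22$. Hence $u\ge0.17$ at $V=4$, and the solution is in $\Sigma^\circ$.\qed

\end{document}
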